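# The Optimal Complexity of Partial Gradient Methods for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial gradient method keeps only the $q$ largest entries of each gradient. We determine, up to absolute constants, how many partial gradients are needed to minimize a high-dimensional convex function with condition number $\kappa$ and a $k$-sparse minimizer to relative accuracy $\varepsilon$. If nothing else is known about the function and $k$ is not too small, the answer is
$$\Theta\big((\kappa k/q+\sqrt\kappa)\log(1/\varepsilon)\big).$$
If subproblems on the indices already found may be solved freely, as in optimal thresholding and pursuit steps, the answer is
$$\Theta\big(\kappa k/q+\min\{k,\sqrt\kappa\log(1/\varepsilon)\}\big).$$
Thus truncation costs $\kappa k/q$ iterations per digit in the first case, and only once in the second. The upper bounds hold for every $q\ge1$ and for general objectives under restricted convexity and smoothness. The per-digit cost applies to all randomized methods with arbitrary query points.

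**Keywords:** Sparse optimization · Partial gradient method · Optimal $k$-thresholding · Acceleration · Oracle complexity · Signal recovery

## 1 Introduction

Compressed sensing, variable selection and many related tasks lead to the problem
$$\min_{x\in\mathbb R^n}\{f(x):\ \|x\|_0\le k\},\tag{1}$$
where $\|x\|_0$ is the number of nonzero entries of $x$. It is NP-hard already for $f(x)=\frac12\|y-Ax\|_2^2$ [15]. The usual approaches are convex relaxation, greedy pursuit and iterative thresholding [4, 6].

Iterative hard thresholding follows each gradient step by the operator $\mathcal H_k$, which keeps the $k$ entries of largest magnitude. Zhao [23] replaced $\mathcal H_k$ by the optimal $k$-thresholding $\mathcal Z_k^\#$, which keeps the $k$ entries giving the smallest objective value; see also [24]. Meng, Zhao and Kočvara [14] proposed to truncate the gradient as well:
$$x^{p+1}=\mathcal Z_k^\#\big(x^p-\lambda\,\mathcal H_q(\nabla f(x^p))\big).\tag{2}$$
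This is the partial gradient optimal thresholding (PGOT) algorithm. Its relaxation with a pursuit step is called PGROTP.

The analysis in [14] covers least squares with $q\ge2k$ under a bound on the restricted isometry constant $\delta_{3k}$. At $q=2k$ the bound is $0.1729$ for PGOT and $0.0407$ for PGROTP, and it shrinks as $q$ grows. Sun et al. [19] treated PGROTP with $q=k$. General objectives were left as future work in [14].

These results leave open the two questions behind the scheme (2). How much is lost by discarding all but $q$ entries of the gradient? How much is regained by using the objective on the retained indices? We answer both by counting evaluations of $\mathcal H_q(\nabla f)$, which we refer to as *calls*.

Let $\mathcal F(k,\kappa)$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^n$ with $L/\mu=\kappa$ whose minimizer $x^*$ is $k$-sparse. An *$\varepsilon$-solution* is a point $x$ with $f(x)-f(x^*)\le\varepsilon(f(0)-f(x^*))$. We consider two kinds of methods, both of which know $k$, $\mu$ and $L$.

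- A *black-box method* may query any points and use unlimited computation, but it learns about $f$ only through its calls.
- A *support-expanding method* may use any information about $f$. However, every query point and the output must be supported on indices returned by earlier calls. This class contains PGOT and PGROTP with any stepsize, and orthogonal matching pursuit (OMP).

Our main result is the following table. Corollary 2 states the precise ranges of the parameters.

| Methods | Optimal number of calls for an $\varepsilon$-solution |
|---|---|
| Black-box | $\Theta\big((\kappa k/q+\sqrt\kappa)\log(1/\varepsilon)\big)$ |
| Support-expanding | $\Theta\big(\kappa k/q+\min\{k,\sqrt\kappa\log(1/\varepsilon)\}\big)$ |

The first line shows that the critical size of a partial gradient is $q\asymp k\sqrt\kappa$, independently of $n$. At this size it gives the accelerated rate of the full gradient. For $q=O(k)$, no black-box method can be accelerated, whatever momentum or memory it uses. The second line shows what access to the objective is worth: it turns a cost per digit into a one-time cost, but it cannot remove that cost.

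The closest earlier bounds concern the extreme values of $q$. With full gradients, $O(\kappa\log(1/\varepsilon))$ iterations suffice at sparsity $O(\kappa^2k)$ [8, 11], and also at sparsity $O(\kappa k)$ [3]. See [2, 9] for the barrier at sparsity $\kappa k$. Our accelerated algorithm keeps sparsity $O(\kappa k)$. It matches that iteration count at $q=k$ and improves it for $q\gg k$.

For $q=1$, OMP is known to need at most $O(\kappa k\log(1/\varepsilon))$ steps [18], and $O(\kappa k\log\kappa)$ steps for signal recovery [22]. Theorem 2 removes both logarithms. For general $q$, an $O(k)$ iteration bound under a small restricted isometry constant appears in [21].

The provably accelerated greedy coordinate methods of [12, 13] read an additional random coordinate, and their rates depend on $n$. The lower bounds of Garber [7] restrict access to the feasible set rather than to the gradient. To our knowledge, neither line of the table was previously known.

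Section 2 describes the algorithms and Section 3 proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Notations

For $\Omega\subseteq\{1,\dots,n\}$, the complement is $\overline\Omega$, and $x_\Omega$ agrees with $x$ on $\Omega$ and vanishes elsewhere. We write $|x|_{(i)}$ for the $i$th largest magnitude in $x$, with $|x|_{(i)}=0$ for $i>n$. Ties are always broken in favor of the smaller index. We put
$$\operatorname{tail}(x)=\|x-\mathcal H_k(x)\|_1=\min_{|\Lambda|=k}\|x_{\overline\Lambda}\|_1 .$$
The vector of ones is $\mathbf e$, and $t_+=\max\{t,0\}$. A partial gradient $h=\mathcal H_q(g)$ satisfies
$$\langle g-h,h\rangle=0,\qquad \|g-h\|_\infty\le\|h\|_2/\sqrt q,\qquad \|h\|_1\le\sqrt q\,\|h\|_2 .\tag{3}$$

## 2 Algorithms

By (3), the discarded part of a gradient is small only in the $\ell_\infty$-norm. An accelerated method must therefore keep its momentum sequence close to $x^*$ in the $\ell_1$-norm. For this purpose we soft-threshold at the mean of the $M$ magnitudes that follow the $k$ largest:
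$$\mathcal S_{k,M}(w)_i=\operatorname{sign}(w_i)\,(|w_i|-\lambda)_+,\qquad \lambda=\frac1M\sum_{j=k+1}^{k+M}|w|_{(j)} .$$
We insert this operator into Nesterov's method [17], written with coupled sequences as in [1].

**Algorithm 1: Accelerated Partial Gradient Thresholding (APGT)**

- Input: $k,q,\mu,L$ and $x^0=z^0=0$. Set $\bar q=\min\{q,\lfloor k\sqrt\kappa\rfloor\}$ and
$$\tau=\frac{\bar q}{400\kappa k},\qquad M=12\max\{k,\bar q\},\qquad \alpha=\frac{6k}M,\qquad s=k+\Big\lceil\frac{56\bar q}\tau\Big\rceil .$$
- Iteration:
$$\begin{aligned}
v^p&=(1-\tau)x^p+\tau z^p,\\
h^p&=\mathcal H_{\bar q}(\nabla f(v^p)),\\
x^{p+1}&=\mathcal H_s(v^p-h^p/L),\\
z^{p+1}&=\mathcal S_{k,M}\big((1-\alpha)z^p+\alpha v^p-2\alpha h^p/\mu\big).
\end{aligned}$$
- Output: the $s$-sparse vector $x^p$.

APGT makes one call per iteration, and it is both black-box and support-expanding. Its analysis also allows $\mathcal H_s$ to be replaced by $\mathcal Z_s^\#$.

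The second algorithm is not new. It is generalized OMP [20], also known as the orthogonal super greedy algorithm [10], applied to a general objective.

**Algorithm 2: Generalized Orthogonal Matching Pursuit (gOMP)**

- Input: $q$, $x^0=0$ and $\Omega^0=\emptyset$.
- Iteration:
$$\begin{aligned}
\Omega^{p+1}&=\Omega^p\cup\operatorname{supp}\mathcal H_q(\nabla f(x^p)),\\
x^{p+1}&=\arg\min\{f(x):\ \operatorname{supp}(x)\subseteq\Omega^{p+1}\}.
\end{aligned}$$
- Output: $x^p$.

## 3 Error Bound and Convergence Analysis

The upper bounds need convexity and smoothness only on sparse vectors.

**Definition 1.** A differentiable function $f$ is *$(\mu,L)$-conditioned of order $r$*, where $0<\mu\le L$, if all $r$-sparse vectors $u,v$ satisfy
$$\frac\mu2\|u-v\|_2^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\frac L2\|u-v\|_2^2 .\tag{4}$$
We write $\kappa=L/\mu$.

In this section $x^*$ is an arbitrary $k$-sparse vector, for example a global solution of (1). We do not assume that $\nabla f(x^*)=0$. Fix a set $S\supseteq\operatorname{supp}(x^*)$ with $|S|=k$, and put
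$$\Delta=f(0)-f(x^*)+\frac\mu2\|x^*\|_2^2 .$$
If $f\in\mathcal F(k,\kappa)$ and $x^*$ is its minimizer, then $\Delta\le2(f(0)-f(x^*))$.

### 3.1 Main result for APGT

The operator $\mathcal S_{k,M}$ controls the $\ell_1$-error at the price of a small increase in the $\ell_2$-error.

**Lemma 1.** *For every $w\in\mathbb R^n$, the vector $z=\mathcal S_{k,M}(w)$ is $(k+M)$-sparse and satisfies*
$$E(z):=\Big(1-\frac{3k}M\Big)\|z-x^*\|_2^2+\frac{\|z-x^*\|_1^2}{4M}\le\|w-x^*\|_2^2 .$$

*Proof.* The sparsity follows from $\lambda\ge|w|_{(k+M)}$. Put $R=\|z-x^*\|_2$.

The function $t^2-(t-\lambda)_+^2$ is nonnegative, nondecreasing and convex for $t\ge0$. The $M$ largest magnitudes of $w_{\overline S}$ dominate $|w|_{(k+1)},\dots,|w|_{(k+M)}$ term by term. Jensen's inequality therefore gives
$$\sum_{i\notin S}(w_i^2-z_i^2)\ge M\lambda^2 .$$
For $i\in S$ we have $(w_i-x_i^*)^2\ge(z_i-x_i^*)^2-2\lambda|z_i-x_i^*|$. Hence
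$$\|w-x^*\|_2^2\ge R^2+M\lambda^2-2\lambda\sqrt k\,R\ge\Big(1-\frac{2k}M\Big)R^2+\frac{M\lambda^2}2 .$$

Outside the $k$ largest entries of $w$, the vector $z$ has $\ell_1$-norm at most $M\lambda$. Thus $\|z-x^*\|_1\le\sqrt{2k}\,R+M\lambda$, which implies
$$\frac{M\lambda^2}2\ge\frac{\|z-x^*\|_1^2}{4M}-\frac kMR^2 .$$
The last two displays prove the lemma. $\square$

**Theorem 1.** *Let $q\ge1$, and let $f$ be $(\mu,L)$-conditioned of order $r=s+k+M$. The iterates of APGT satisfy*
$$f(x^p)-f(x^*)\le(1-\tau)^p\Delta\qquad\text{for all }p\ge0 .$$
*Here $r\le22415\,\kappa k$ and $1/\tau\le400\max\{\kappa k/q,\,2\sqrt\kappa\}$. The same holds if $\mathcal H_s$ is replaced by $\mathcal Z_s^\#$.*

*Proof.* The bounds on $r$ and $1/\tau$ follow from the definitions. In the rest of the proof we write $q$ for $\bar q$. Since $q\le k\sqrt\kappa$,
$$\alpha\le\tfrac12,\qquad \alpha q\le\tfrac k2,\qquad \tau\le\min\{\tfrac1{400},\tfrac\alpha2\}.\tag{5}$$
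Define
$$\omega=\frac{\tau^2L}q=\frac{\tau\mu}{400k},\qquad \beta=\frac{\tau\mu}{4\alpha},\qquad \gamma=\frac\omega{16\tau},$$
$$\Phi(x,z)=f(x)-f(x^*)+\beta E(z)+\gamma\operatorname{tail}(x)^2 .$$
We show that $\Phi(x^{p+1},z^{p+1})\le(1-\tau)\Phi(x^p,z^p)$.

Drop the index $p$ and write $x^+,z^+$ for the new iterates. By Lemma 1, $v$ is $r$-sparse, so (4) applies at $v$. Let $g=\nabla f(v)$, $u=v-h/L$ and $d=u-\mathcal H_s(u)$. Let $\Lambda$ index the $k$ largest magnitudes of $x$. We use the nonnegative numbers
$$a=\frac{\sqrt q\,\|h\|_2}{\tau L},\qquad D=\|z-x^*\|_1,\qquad P=\sqrt k\,\|v-x^*\|_2,$$
$$Y=\|z_{\overline\Lambda}\|_1,\qquad t=\frac{\|d\|_1}\tau,\qquad V=\frac{q\|d\|_\infty}\tau .$$
By (3),
$$\|h\|_2^2/L=\omega a^2,\qquad \|h\|_1/L\le\tau a,\qquad \|g-h\|_\infty\le\omega a/\tau .\tag{6}$$

*Step 1: the part removed by thresholding.* We have $\|x_{S\setminus\Lambda}\|_1\le\|x_{\Lambda\setminus S}\|_1$ and $(1-\tau)(x-x^*)=(v-x^*)-\tau(z-x^*)$. Therefore
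$$\|x^*_{\overline\Lambda}\|_1\le\|(x-x^*)_{S\cup\Lambda}\|_1\le\frac{\sqrt2P+\tau D}{1-\tau}.$$
It follows that $Y\le(D+\sqrt2P)/(1-\tau)$. Since $(D+\sqrt2P)^2\le\frac54D^2+10P^2$,
$$Y^2\le\tfrac32D^2+12P^2 .\tag{7}$$

The set $\Lambda\cup\operatorname{supp}(x)\cup\operatorname{supp}(h)$ has at most $s+q$ elements, and $u=\tau z$ outside it. Hence $\|d\|_1\le q\|d\|_\infty+\tau Y$, that is, $t\le V+Y$. Also $\operatorname{tail}(u)\ge(s-k)\|d\|_\infty$. These two facts give
$$t^2\le2tV+Y^2,\qquad \operatorname{tail}(u)\ge56V .\tag{8}$$

*Step 2: the objective.* Both thresholding operators satisfy $f(x^+)\le f(\mathcal H_s(u))$. Since $\mathcal H_s(u)-v=-h/L-d$, the upper bound in (4), together with (3) and (6), yields
$$\begin{aligned}
f(x^+)&\le f(v)-\frac{\|h\|_2^2}{2L}-\langle g-h,d\rangle+\frac L2\|d\|_2^2\\
&\le f(v)+\omega\Big(-\frac{a^2}2+at+\frac{tV}2\Big).
\end{aligned}\tag{9}$$
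Now apply the lower bound in (4) to $x$ and to $x^*$, with weights $1-\tau$ and $\tau$:
$$\begin{aligned}
f(v)&\le(1-\tau)f(x)+\tau f(x^*)+\tau\langle g,z-x^*\rangle-\frac{\tau\mu}2\|v-x^*\|_2^2\\
&\le(1-\tau)f(x)+\tau f(x^*)+\tau\langle h,z-x^*\rangle+\omega(aD-200P^2).
\end{aligned}\tag{10}$$

*Step 3: the momentum sequence.* Let $w$ be the argument of $\mathcal S_{k,M}$, so that
$$w-x^*=(1-\alpha)\Big(z-x^*-\frac{2\alpha h}{(1-\alpha)\mu}\Big)+\alpha(v-x^*).$$
By Lemma 1 and convexity of the squared norm,
$$\beta E(z^+)\le\beta(1-\alpha)\|z-x^*\|_2^2-\tau\langle h,z-x^*\rangle+\frac{\tau\alpha\|h\|_2^2}{(1-\alpha)\mu}+100\,\omega P^2 .$$
By (5) and (6), the third term is at most $\omega a^2/400$. Moreover $3k/M=\alpha/2$, $\ 1-\alpha\le(1-\tau)(1-\alpha/2)$, and
$$(1-\tau)\frac\beta{4M}=(1-\tau)\frac{400}{96}\,\omega\ge4\omega .$$
Consequently,
$$\beta E(z^+)\le(1-\tau)\beta E(z)-\tau\langle h,z-x^*\rangle+\omega\Big(\frac{a^2}{400}+100P^2-4D^2\Big).\tag{11}$$

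*Step 4: the tail.* We have $\operatorname{tail}(u)\le\|u_{\overline\Lambda}\|_1\le(1-\tau)\operatorname{tail}(x)+\tau(Y+a)$. By convexity,
$$\operatorname{tail}(u)^2\le(1-\tau)\operatorname{tail}(x)^2+2\tau(Y^2+a^2).$$
Any vector formed by keeping $s$ entries of $u$ has tail at most $\sum_{i=k+1}^s|u|_{(i)}=\operatorname{tail}(u)-\tau t$. Hence $\operatorname{tail}(x^+)^2\le\operatorname{tail}(u)^2-\tau t\operatorname{tail}(u)$. With (8), this gives
$$\gamma\operatorname{tail}(x^+)^2\le(1-\tau)\gamma\operatorname{tail}(x)^2+\omega\Big(\frac{Y^2+a^2}8-\frac72tV\Big).\tag{12}$$

*Step 5: summation.* Adding (9)–(12), we obtain
$$\frac{\Phi(x^+,z^+)-(1-\tau)\Phi(x,z)}\omega\le-\frac{a^2}3+a(t+D)-3tV+\frac{Y^2}8-4D^2-100P^2 .$$
By (8),
$$-\frac{a^2}3+a(t+D)\le\frac34(t+D)^2\le3tV+\frac32Y^2+\frac32D^2 .$$
So the preceding right-hand side is at most $\frac{13}8Y^2-\frac52D^2-100P^2$, which is nonpositive by (7).

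Finally, $E(0)\le\|x^*\|_2^2$ and $\beta\le\mu/2$, so $\Phi(0,0)\le\Delta$. Since $f(x)-f(x^*)\le\Phi(x,z)$, the theorem follows. $\square$

### 3.2 Main result for gOMP

The next proof tracks the effective sparsity of the part of $x^*$ that has not been found. Unproductive iterations increase this quantity, while finding a correct index lowers it by at most one.

**Theorem 2.** *Let $q\ge1$ and $0\le\varepsilon<1$. Put*
$$K=\min\{k,\lceil2\sqrt\kappa\log(1/\varepsilon)\rceil\},\qquad T=\lfloor16\kappa k/q\rfloor+K+1,$$
*with $K=k$ if $\varepsilon=0$. If $f$ is $(\mu,L)$-conditioned of order $r=qT$, then gOMP satisfies*
$$f(x^T)\le f(x^*)+\varepsilon\Delta_+ .$$

*Proof.* The values $f(x^p)$ are nonincreasing, so we may assume that $f(x^p)>f(x^*)$ for all $p\le T$. Let $b^p$ be the restriction of $x^*$ to the complement of $\Omega^p$. Define
$$G_p=f(x^p)-f(x^*)+\frac\mu2\|b^p\|_2^2>0,\qquad \Psi_p=\frac{\mu\|b^p\|_1^2}{2G_p}+|S\cap\Omega^p| .$$
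Then $G_0=\Delta$. Since $\|b^p\|_1^2\le|S\setminus\Omega^p|\,\|b^p\|_2^2$, we have $0\le\Psi_p\le k$.

Fix $p<T$. Put $g=\nabla f(x^p)$, $h=\mathcal H_q(g)$ and $a=\|b^p-b^{p+1}\|_2$. The gradient $g$ vanishes on $\Omega^p$. Hence (4) and (3) give
$$G_p\le-\langle g,b^p\rangle\le a\|h\|_2+\frac{\|h\|_2\|b^{p+1}\|_1}{\sqrt q}.\tag{13}$$
The vector $x^p-h/L$ is feasible for the pursuit step. Therefore
$$G_{p+1}\le G'-\frac{\|h\|_2^2}{2L},\qquad\text{where }G'=G_p-\frac{\mu a^2}2 .\tag{14}$$

Let $j$ be the number of indices of $S$ added in this iteration. By the Cauchy–Schwarz inequality,
$$\|b^p\|_1^2\le\big(\|b^{p+1}\|_1+\sqrt j\,a\big)^2\le\Big(\frac{\|b^{p+1}\|_1^2}{G'}+\frac{2j}\mu\Big)G_p .$$
Together with (14), this yields
$$\Psi_{p+1}-\Psi_p\ge\frac{\mu\|b^{p+1}\|_1^2}2\Big(\frac1{G_{p+1}}-\frac1{G'}\Big)\ge\frac{\|h\|_2^2\|b^{p+1}\|_1^2}{4\kappa G_p^2}\ge0 .$$

If the last term of (13) is at least $G_p/2$, then $\Psi$ increases by at least $q/(16\kappa)$. This can happen at most $\lfloor16\kappa k/q\rfloor$ times.

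In every other iteration, $a\|h\|_2>G_p/2$. Such an iteration adds an index of $S$, and (14) gives
$$G_p-G_{p+1}\ge\frac{a\|h\|_2}{\sqrt\kappa}\ge\frac{G_p}{2\sqrt\kappa}.$$
There are at least $K+1$ of these iterations, so $K<k$. Hence $K\ge2\sqrt\kappa\log(1/\varepsilon)$, and $G_T\le\varepsilon\Delta$. $\square$

For $q=1$ and $\varepsilon=0$, the theorem says that OMP reaches the optimal value of (1), or a smaller value, within $16\kappa k+k+1$ steps. A bound of this order was known for an adaptively regularized algorithm [2].

### 3.3 Application to sparse signal recovery

Let $y=Ax^*+\eta$, where $x^*$ is $k$-sparse, and let $f(x)=\frac12\|y-Ax\|_2^2$. Recall that $\delta_{2r}$ is the least $\delta$ for which $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ holds for all $2r$-sparse $x$.

**Corollary 1.** *Fix any $\delta\in(0,1)$ and set $\mu=1-\delta$, $L=1+\delta$. Suppose that $\delta_{2r}\le\delta$, with $r$ as in Theorem 1. For every $q\ge1$, APGT satisfies*
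$$\|\mathcal H_k(x^p)-x^*\|_2\le\frac{2(1-\tau)^{p/2}\sqrt{\|y\|_2^2+\|x^*\|_2^2}+4\|\eta\|_2}{\sqrt{1-\delta}} .$$
*If instead $r$ and $T$ are as in Theorem 2 with $\varepsilon=0$, then gOMP satisfies $\|\mathcal H_k(x^T)-x^*\|_2\le4\|\eta\|_2/\sqrt{1-\delta}$.*

*Proof.* If $f(x)\le f(x^*)+c$ with $c\ge0$, then $\|A(x-x^*)\|_2\le2\|\eta\|_2+\sqrt{2c}$. Now use $2\Delta\le\|y\|_2^2+\|x^*\|_2^2$ and $\|\mathcal H_k(x)-x^*\|_2\le2\|x-x^*\|_2$. $\square$

The order required by APGT is $O(\kappa k)$ uniformly in $q$, and $\delta$ may be arbitrarily close to one. This order is larger than the order $3k$ used in [14].

## 4 Lower Bounds

Throughout this section, $\kappa\ge9$.

### 4.1 Main result for support-expanding methods

The first construction below uses decoy coordinates, in the spirit of the examples for greedy methods in [2]. The second is a form of Nesterov's chain [17].

**Theorem 3.** *Let $n\ge\kappa k$ and $0<\varepsilon<1/2$. There is a consistent least squares problem in $\mathcal F(k,\kappa)$ on which every support-expanding method needs at least*
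$$\max\Big\{\frac{\kappa k}{32q},\ \min\Big\{k,\frac{\sqrt\kappa-1}4\log\frac1\varepsilon\Big\}\Big\}$$
*calls to find an $\varepsilon$-solution.*

*Proof.* We give one instance for each term. Each unused coordinate $x_i$ contributes $\frac\mu2x_i^2$ to the objective and is never returned by a call.

Let $N=\lfloor\kappa k/32\rfloor$ and $\lambda=\kappa/4$. Let $B$ be the $k\times N$ matrix with all entries equal to $2/k$, so that $\|B\|^2=4N/k\le\lambda/2$. For $(x,z)\in\mathbb R^k\times\mathbb R^N$, define
$$f(x,z)=\tfrac12\|x+Bz-\mathbf e\|_2^2+\tfrac\lambda2\|z\|_2^2 .$$
The minimizer is $(\mathbf e,0)$, with value zero. The form $\|x+Bz\|_2^2+\lambda\|z\|_2^2$ lies between $\frac12$ and $2$ times $\|x\|_2^2+\lambda\|z\|_2^2$. Thus we may take $\mu=1/2$ and $L=\kappa/2$.

At a point $(0,z)$, every $x$-entry of the gradient equals $t=\frac2k\mathbf e^Tz-1$. The entry corresponding to any $z_l=0$ equals $2t$. Hence a call returns no $x$-index as long as at least $q$ of the $z$-indices remain unreturned. After $\lfloor N/q\rfloor$ calls, the output still has $x=0$, and its value is at least $\frac\mu2k=\frac12f(0)$. So more than $\kappa k/(32q)$ calls are needed.

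Next let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and define on $\mathbb R^m$
$$f_m(x)=\frac{1-\rho^2}2(x_1-1)^2+\frac12\sum_{i=1}^{m-1}(x_{i+1}-\rho x_i)^2 .$$
Its minimum is zero. By Gershgorin's theorem its Hessian has spectrum in $[(1-\rho)^2,(1+\rho)^2]$, and the ratio of these endpoints is $\kappa$. If $T<m$ and $x_{T+1}=0$, then
$$-\rho^T=\rho^T(x_1-1)+\sum_{i=1}^T\rho^{T-i}(x_{i+1}-\rho x_i).$$
The Cauchy–Schwarz inequality gives $\rho^{2T}\le2f_m(x)/(1-\rho^2)$, that is,
$$f_m(x)\ge\rho^{2T}f_m(0).\tag{15}$$
Take $m=k$. The first $T$ calls can return only the indices $1,\dots,T$. The second term now follows from (15) and $\log(1/\rho)\le2/(\sqrt\kappa-1)$. $\square$

### 4.2 Main result for black-box methods

For black-box methods, the decoys must work again at every scale, even when the support of $x^*$ is known. They must also resist arbitrary query points, and their gradient must vanish at $x^*$. We therefore hide the digits of $x^*$ behind successive blocks of decoys. Each block switches off only near the correct digits.

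**Theorem 4.** *Let $0<\varepsilon\le1/256$. Put $J=\lfloor\log_{256}(1/\varepsilon)\rfloor$ and $N=\lfloor10^{-6}\kappa k\rfloor$. Suppose that $N\ge1$, $n\ge k+JN$, and*
$$T\le\frac{JN}{8q},\qquad T+1\le\frac14e^{k/8}.$$
*For every randomized black-box method making at most $T$ calls, there is a function in $\mathcal F(k,\kappa)$ on which it fails to return an $\varepsilon$-solution with probability at least $1/2$.*

*Proof.* Write points as $(x,z)$ with $x\in\mathbb R^k$. The vector $z$ contains disjoint blocks $z^1,\dots,z^J\in\mathbb R^N$, and possibly further coordinates. Draw independent uniform sign vectors $\sigma^j\in\{\pm1\}^k$ and $\xi^j\in\{\pm1\}^N$ for $1\le j\le J$. By averaging, it suffices to bound the failure probability over these signs and the method's random bits.

*Step 1: the hidden digits.* Put $b_j=16^{-j}$, $c^0=0$ and $c^j=c^{j-1}+b_j\sigma^j$. For $j\le J+1$, let
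$$I_{j,i}=[c_i^{j-1}-4b_j,\ c_i^{j-1}+4b_j].$$
Let $\chi(t)=\min\{1,(2-|t|/2)_+\}$. This function equals one on $[-2,2]$ and vanishes outside $(-4,4)$. Define $\varphi_i$ by $\varphi_i(c_i^J)=0$ and
$$\varphi_i'(t)=t-\sum_{j=1}^Jb_j\sigma_i^j\,\chi\Big(\frac{t-c_i^{j-1}}{b_j}\Big).$$

The $j$th cutoff is supported on $I_{j,i}$ and equals one on $I_{j+1,i}\subset I_{j,i}$. So the cutoffs vary on disjoint intervals, and $\frac12\le\varphi_i''\le\frac32$ almost everywhere. Also $\varphi_i'(c_i^J)=0$, and $\varphi_i'=\pm4b_j$ at the endpoints of $I_{j,i}$. Thus, for $j\le J$:

**(A)** On $I_{j,i}$ we have $|\varphi_i'|\le4b_j$. Outside $I_{j,i}$, the function $\varphi_i'$ is determined by $\sigma^1,\dots,\sigma^{j-1}$.

*Step 2: the decoys.* Consider the nested boxes $B_j=\prod_iI_{j+1,i}$. The box $B_j$ has center $c^j$ and half-width $b_j/4$, and it contains $c^J$. Put
$$D_j(x)=\frac{\operatorname{dist}(x,B_j)}{b_j\sqrt k},\qquad w_j(x)=\psi(D_j(x)).$$
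Here $\psi$ is the $C^1$ piecewise quadratic function that equals zero up to $1/8$, equals one from $3/8$ on, and satisfies $0\le\psi'\le8$ and $|\psi''|\le64$. We need three properties.

**(B)** If $l<j$ and $x_i\in I_{j,i}$, then $\partial_iw_l(x)=0$. Indeed, $x_i$ then lies in the $i$th side of $B_l$.

**(C)** We have $D_{j+1}\ge16D_j$. So at any $x$, at most one $D_j(x)$ lies in $[1/8,3/8]$. If $D_j(x)\ge3/8$, then $w_l(x)=1$ and $\nabla w_l(x)=0$ for all $l\ge j$.

**(D)** For fixed $x$ and $c^{j-1}$, the probability over $\sigma^j$ that $D_j(x)<3/8$ is at most $e^{-k/8}$.

To prove (D), consider a coordinate where $\sigma^j_i$ differs from the sign of $x_i-c_i^{j-1}$, counting zero as positive. This coordinate is at distance at least $3b_j/4$ from $I_{j+1,i}$. So $D_j(x)<3/8$ requires fewer than $k/4$ such coordinates, and Hoeffding's inequality applies.

With $\lambda=\kappa/6$, define
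$$f(x,z)=\sum_{i=1}^k\varphi_i(x_i)+\frac\lambda2\|z\|_2^2-\sum_{j=1}^Jw_j(x)\,Q_j(z^j),$$
$$Q_j(z^j)=\frac{100b_j^2}\lambda\sum_{i=1}^N\xi_i^j\sin\frac{\lambda z_i^j}{20b_j}.$$

*Step 3: $f$ belongs to $\mathcal F(k,\kappa)$.* The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The Hessian of the distance to a box has norm at most the reciprocal of that distance. Therefore
$$\|\nabla w_j\|_2\le\frac8{b_j\sqrt k},\qquad \|\nabla^2w_j\|\le\frac{128}{b_j^2k}.$$
Direct differentiation gives
$$|Q_j|\le\frac{100Nb_j^2}\lambda,\qquad \|\nabla Q_j\|_2\le5b_j\sqrt N,\qquad \|\nabla^2Q_j\|\le\frac\lambda4 .$$
By (C), derivatives of at most one $w_j$ contribute at a given point. The blocks $z^j$ are disjoint. Hence the second derivative of $\sum_jw_jQ_j$ in a direction $(u,v)$ has absolute value at most
$$\frac{12800N}{\lambda k}\|u\|_2^2+80\sqrt{\frac Nk}\,\|u\|_2\|v\|_2+\frac\lambda4\|v\|_2^2\le\frac{19200N}{\lambda k}\|u\|_2^2+\frac\lambda2\|v\|_2^2 .$$
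The last coefficient of $\|u\|_2^2$ is less than $1/4$. So the Hessian form of $f$ lies between $\frac14\|u\|_2^2+\frac\lambda2\|v\|_2^2$ and $\frac74\|u\|_2^2+\frac{3\lambda}2\|v\|_2^2$. We may take $\mu=1/4$ and $L=\kappa/4$.

All $w_j$ vanish near $c^J$. The minimizer is therefore the $k$-sparse vector $(c^J,0)$, with value zero. Moreover, $f(0)\le\frac34\|c^J\|_2^2\le k/300$. If $D_j(x)\ge3/8$ for some $j\le J$, then
$$f(x,z)\ge\frac18\cdot\frac9{64}\,kb_J^2>256^{-J}f(0)\ge\varepsilon f(0).\tag{16}$$

*Step 4: a simulated oracle.* We answer the calls while exposing the entries of $\xi^1,\dots,\xi^J$ one at a time. The current *level* is the least $j$ for which $\xi^j$ has an unexposed entry. At level $j$, the vectors $\sigma^1,\dots,\sigma^{j-1}$ are also exposed, and $\sigma^j,\dots,\sigma^J$ have not been read. The simulation aborts if all $JN$ entries become exposed.

Suppose a query $(x,z)$ arrives at level $j_0$. Let $\hat g$ be the gradient at $(x,z)$ of the function obtained from $f$ by replacing $w_l$ by $1$ for all $l\ge j_0$. While this query is processed, the level $j$ may increase from $j_0$. At any moment, each entry of $\hat g$ is of one of three types, and we give it a score.

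1. An $x$-entry with $x_i\in I_{j,i}$ is *hidden*. By (A) and (B), its magnitude is at most $4b_j$. Its score is $4b_j$.
2. A $z$-entry whose sign $\xi_i^l$ is unexposed is *open*. It equals $5b_l(4t-\xi_i^l\cos t)$, where $t=\lambda z_i^l/(20b_l)$. Its score is the larger of its two possible magnitudes, namely $5b_l(4|t|+|\cos t|)\ge5b_l$.
3. Every other entry is *known*. It is determined by the exposed signs, by (A) in the case of an $x$-entry. Its score is its magnitude.

Scores are upper bounds on the magnitudes, and no score increases during a query. As long as an open entry is among the $q$ highest scores, expose the sign of one such entry, and update the level and the scores.

When this stops, the current block $j$ still has an open entry. That entry has score at least $5b_j$ and is not among the $q$ highest. Hence no hidden entry is among them either. The $q$ highest scores thus belong to known entries. These entries form $\mathcal H_q(\hat g)$, which we return.

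*Step 5: the simulation usually succeeds.* Before each exposure, fix a sign that attains the entry's score. Call the exposure a *success* if that sign occurs. This has conditional probability $1/2$.

After a success, the entry keeps its score and stays among the $q$ highest for the rest of the query. So each query has at most $q$ successes, and the expected total number of exposures is at most $2qT$. By Markov's inequality, the simulation aborts with probability at most $2qT/(JN)\le1/4$.

A query point or output produced at level $j$ depends only on the exposed signs and the method's random bits. Conditionally on these, $\sigma^j$ is uniform. By (D), the probability that any of these points has $D_j(x)<3/8$ at its own level is at most $(T+1)e^{-k/8}\le1/4$.

With probability at least $1/2$, neither event occurs. Then (C) shows that $\hat g=\nabla f$ at every query, so the simulated run is the true run on $f$. By (16), its output is not an $\varepsilon$-solution. $\square$

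### 4.3 The optimal number of calls

**Corollary 2.** *There is an absolute constant $C$ with the following properties. Let $\kappa\ge9$, $0<\varepsilon\le1/256$ and $n\ge\kappa k\log(1/\varepsilon)$. Consider the optimal worst-case number of calls for finding an $\varepsilon$-solution on $\mathcal F(k,\kappa)$.*

*(i) For support-expanding methods and all $k,q\ge1$, it is*
$$\Theta\big(\kappa k/q+\min\{k,\sqrt\kappa\log(1/\varepsilon)\}\big).$$

*(ii) For black-box methods, deterministic or randomized with success probability $2/3$, it is*
$$\Theta\big((\kappa k/q)\log(1/\varepsilon)\big),$$
*provided that $q\le k\sqrt\kappa$ and $k\ge C\log(\kappa\log(1/\varepsilon))$.*

*(iii) For deterministic black-box methods and all $q\ge1$, it is*
$$\Theta\big((\kappa k/q+\sqrt\kappa)\log(1/\varepsilon)\big),$$
*provided that $k\ge C\sqrt\kappa\log(1/\varepsilon)$.*

*Proof.* Part (i) follows from Theorems 2 and 3. Part (ii) follows from Theorems 1 and 4, since for large $C$ the assumption on $k$ gives $N\ge1$ and $JN+1\le e^{k/8}/4$.

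For (iii), it remains to prove the classical lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$, which holds even for full gradients. We use the standard resisting oracle [5, 16]. Suppose a method makes $T$ calls, where $2T+2\le k$, and regard its output as query $T+1$.

Choose orthonormal vectors $u_1,\dots,u_{T+1}$, supported on the first $k$ coordinates, with $u_j$ orthogonal to the first $j$ queries. Put $U=[u_1,\dots,u_{T+1}]$ and
$$f(x)=f_{T+1}(U^{\top}x)+\frac{(1-\rho)^2}2\|x-UU^{\top}x\|_2^2 .$$
The gradient at query $j$ depends only on $u_1,\dots,u_j$, so the vectors can be chosen during the run. This function belongs to $\mathcal F(k,\kappa)$, and (15) shows that the output has value at least $\rho^{2T}f(0)$. Thus a successful method has $T>k/2-1$ or $T\ge\frac14(\sqrt\kappa-1)\log(1/\varepsilon)$. $\square$

## 5 Conclusions

Keeping $q$ entries of the gradient costs $\Theta(\kappa k/q)$ iterations. A black-box method pays this amount for every digit of accuracy, and it reaches the accelerated rate exactly when $q\gtrsim k\sqrt\kappa$. A method that optimizes over the indices already found pays it once, and no choice of thresholding or pursuit step avoids it.

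The constants have not been optimized, and we make no claim about the practical speed of APGT. The lower bounds use a dimension of order at least $\kappa k$, so they do not settle the dense case $k=n$. The black-box complexity also remains open when $k$ is smaller than Corollary 2 requires.
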